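\documentclass[a4paper]{article}
\usepackage{charter}
\usepackage{fullpage}
\usepackage[american]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\mathrm{lcm}}

\title{A short proof of the exact schedulability test\\ for four Gang FTP schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goossens and Berten gave an \emph{exact} schedulability test for asynchronous periodic rigid tasks, with integer parameters and constrained deadlines, on identical processors. It covers four Gang schedulers with Fixed Task Priority (FTP): Parallelism Monotonic, Idling, Limited Gang, and Limited Slack Reclaiming. We give a short, self-contained proof of this test, based on one recurrence for the backlog of the tasks. The recurrence is \emph{triangular}, which gives periodicity. For Limited Gang it is also \emph{monotone}, which gives predictability. Parallelism Monotonic is a special case of Limited Gang, and the other two schedulers replay the worst-case schedule.
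\end{abstract}

\section{Introduction}\label{sec:intro}
We study preemptive Gang scheduling on identical processors, where a job progresses only while it holds a prescribed number of processors \emph{at once}. Deciding by simulation whether periodic tasks of this kind are schedulable raises two difficulties: the schedule is infinite, and a job that finishes early may delay another one. Goossens and Berten~\cite[Corollary~25]{GB} showed that, for constrained deadlines and four FTP schedulers, it is enough to simulate the worst case up to an explicit instant $S_n+P$ and to compare two states. We reprove their result.

\paragraph{Related Work.}
For sequential jobs, predictability goes back to Ha and Liu~\cite{HL}; Cucu-Grosjean and Goossens~\cite{CG10} corrected and extended the proof. The instant $S_n$ is due to Goossens and Devillers~\cite{GD} for one processor, and Cucu and Goossens~\cite{CG08} carried it over to multiprocessors.

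The proof in~\cite{GB}, the only one we know for the Gang test, adapts these arguments by tracking the processors left available by higher priorities. For predictability it introduces two refined notions of availability, performs an induction over jobs with three cases for Parallelism Monotonic, and appeals to a similar induction for Limited Gang. For periodicity it builds the schedules of $\{\tau_1,\ldots,\tau_i\}$ one after the other.

The tools we use instead are also known. Our backlog vector and its update rule are those of the \emph{pre-state} of Grolleau et al.~\cite[Definition~4]{GGC}. The progress of sequential jobs is compared instant by instant in~\cite[Lemma~2]{CG08}. Monotone workload recurrences are classical in queueing theory~\cite{KW,Loynes}, and Baccelli et al.~\cite{BOAM} use one for parallel jobs served in order of arrival.

\paragraph{This Research.}
We track the work that is pending rather than the processors that are free. In these terms Limited Gang is a single inequality, visibly monotone, and Parallelism Monotonic is an instance of it. The availability notions, their case analysis and the partial schedules are then unnecessary: what remains is two inductions on time, of a few lines each. We keep two ideas of~\cite{GB}: a job and the slack it leaves can be viewed as one object, and a task carries no old work at its instant $S_i$. No result of~\cite{GB}, or of any other paper, is assumed.

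\paragraph{Paper Organization.}
Section~\ref{sec:model} gives the model and the recurrence. Sections~\ref{sec:predict} and~\ref{sec:periodicity} derive predictability and periodicity. Section~\ref{sec:exact} proves the test, and Section~\ref{sec:conclusion} concludes.

\section{Model and Definitions}\label{sec:model}
\subsection{Task and Job Model}
A system $\tau=\{\tau_1,\ldots,\tau_n\}$ runs on $m$ identical processors. As in~\cite{GB}, time ranges over $\mathbb{N}$; \emph{slot} $t$ is the interval $[t,t+1)$. Task $\tau_i=(O_i,v_i,C_i,D_i,T_i)$ has integer parameters with $O_i\geq 0$, $v_i, C_i\geq 1$ and $1\leq D_i\leq T_i$ (constrained deadlines). It releases a job at each instant $O_i+kT_i$, $k\in\mathbb{N}$, with a deadline $D_i$ units later. The job needs $v_i$ processors simultaneously; we call $v_i$ its \emph{width}. We let $P\equals\lcm\{T_1,\ldots,T_n\}$.

A \emph{scenario} gives each job of each task $\tau_i$ an execution time of at most $C_i$. In the \emph{worst case} all these times equal $C_i$. The system is \emph{$\mathcal{A}$-schedulable} if scheduler $\mathcal{A}$ meets all deadlines in all scenarios.

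A job is \emph{active} from its release to its completion, and a task is active if one of its jobs is. As in~\cite{CG08}, the jobs of a task run one at a time and complete in release order. This convention matters only once a deadline has been missed, so it affects neither schedulability nor the outcome of the test.

\subsection{Priority Assignment and Schedulers}
Priorities are fixed, and a smaller index means a higher priority.

\begin{definition}[Gang and Limited rules]
In each slot, both rules scan the active tasks by increasing index and give $\tau_i$ the first $v_i$ free processors if there are that many. When a task does not fit, the \emph{Gang rule} skips it, whereas the \emph{Limited rule} ends the scan.
\end{definition}

\begin{definition}[The four schedulers of~\cite{GB}]\label{def:four}\leavevmode
\begin{description}
\item[Limited Gang] applies the Limited rule.
\item[Parallelism Monotonic] applies the Gang rule and requires $v_1\leq\cdots\leq v_n$.
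\item[Idling] applies the Gang rule. When a job of $\tau_i$ completes after receiving $e<C_i$ slots from this rule, it is replaced by a \emph{server}: a dummy job of the same priority and width, and of length $C_i-e$. The processors of a server stay idle.
\item[Limited Slack Reclaiming] is the same, except that a server may lend its processors, in any manner, to lower-priority jobs that fit on them and that the Gang rule is not currently serving.
\end{description}
\end{definition}

Slots borrowed from a server are not counted in $e$: the Gang rule sees them only as a shorter execution time (see~\cite[Section~3.4 and Figure~3]{GB}). In the worst case no server is ever created, so each of the four schedulers simply applies one of the two rules.

\subsection{Backlog and State}
Fix a scenario and one of the two rules, without servers. Let $a_i(t)$ be the execution time of the job of $\tau_i$ released at $t$, or $0$ if there is none. The \emph{backlog} $w_i(t)$ is the execution time still owed at $t$ to the jobs of $\tau_i$ released \emph{strictly before} $t$. The work pending in slot $t$ is thus the vector $x=w(t)+a(t)$, and $\tau_i$ is active exactly when $x_i>0$.

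Put $g_i(x)=1$ if the rule would serve $\tau_i$ were it active, and $g_i(x)=0$ otherwise. Then $w(0)=0$ and
\begin{equation}\label{eq:rec}
w(t+1)=F\bigl(w(t)+a(t)\bigr),\qquad\text{where } F_i(x)\equals\max\{0,\;x_i-g_i(x)\}.
\end{equation}
Since the scan goes by increasing index, $F$ is \emph{triangular}: $F_i(x)$ depends only on $x_1,\ldots,x_i$.

\paragraph{Deadlines.}
Because $D_i\leq T_i$, the job of $\tau_i$ with deadline $d$ is the last one that $\tau_i$ releases before $d$. It is therefore on time if and only if $w_i(d)=0$. Let $E_i\equals\{t\in\mathbb{N}\mid t\equiv O_i+D_i \pmod{T_i}\}$. The elements of $E_i$ larger than $O_i$ are the deadlines of $\tau_i$, and $w_i$ vanishes at the others. Hence, for any interval $I$,
\begin{equation}\label{eq:dead}
\text{all deadlines in $I$ are met}\iff w_i(t)=0\text{ for all $i$ and all }t\in E_i\cap I.
\end{equation}

\paragraph{State.}
The test refers to the state $\theta(t)$ of the worst-case schedule. This symbol is not defined in~\cite{GB}; we take it from~\cite[Definition~1]{CG08}. For $t\geq O_i$ it records the number $k$ of active jobs of $\tau_i$, the age of the oldest one, and the time $c<C_i$ for which that job has run. (If $k=0$, take $c=0$ and the age of the latest job.) Now $w_i(t)+a_i(t)=kC_i-c$, so this number and the pair $(k,c)$ determine each other, while the age is determined by $k$ and $t\bmod T_i$. As $a_i(t+P)=a_i(t)$ for $t\geq O_i$, we get
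\begin{equation}\label{eq:state}
\theta(t)=\theta(t+P)\iff w(t)=w(t+P)\qquad\text{for all }t\geq\max_i O_i.
\end{equation}

\section{Predictability of Gang Scheduling}\label{sec:predict}
The test needs the following form of predictability. The form used in~\cite{GB}, with start and completion times, is recovered at the end of this section.

\begin{definition}[Predictable scheduler]
A scheduler is \emph{predictable} if, whenever it meets all deadlines in the worst case, it meets all deadlines in every scenario.
\end{definition}

\subsection{Limited Gang and Parallelism Monotonic}
\begin{theorem}\label{thm:mono}
The Limited Gang and Parallelism Monotonic schedulers are predictable.
\end{theorem}
\begin{proof}
If $v_1\leq\cdots\leq v_n$ and a task does not fit, then no later task fits, so the two rules coincide. It is thus enough to consider the Limited rule. This rule serves a task exactly when it fits together with all the active tasks of higher priority:
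\[
g_i(x)=1\iff v_i+\sum_{j<i,\;x_j>0}v_j\leq m.
\]
So $x\leq y$ (componentwise) implies $g(x)\geq g(y)$, and therefore $F(x)\leq F(y)$.

Let $a,w$ belong to any scenario and $a^+,w^+$ to the worst case. Since $w(0)=w^+(0)$ and $a(t)\leq a^+(t)$, induction on $t$ in~\eqref{eq:rec} gives $w(t)\leq w^+(t)$ for all $t$. The claim follows from~\eqref{eq:dead}.
\end{proof}

\subsection{Idling and Limited Slack Reclaiming}
Here the argument is that of~\cite{GB}, given once for both schedulers.

\begin{theorem}\label{thm:server}
The Idling and Limited Slack Reclaiming schedulers are predictable.
\end{theorem}
\begin{proof}
Call a job of $\tau_i$, followed by its server if it has one, a \emph{reservation}. To the Gang rule, a reservation is a single job with the original release time, priority and width, and with length exactly $C_i$. In every scenario, each reservation therefore receives the slots that its job receives in the worst case. The job runs in each of these $C_i$ slots until it is complete, so it completes no later than in the worst case.
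\end{proof}

\subsection{Two Remarks}
Neither remark is used in the sequel.

\paragraph{Start and completion times.}
Predictability is stated in~\cite{GB} for the first $i$ jobs of a list with fixed job priorities: shorter execution times must delay neither starts nor completions. To obtain this, treat each job as a task that is released once. The proof of Theorem~\ref{thm:mono} applies to any two scenarios with $a\leq a^+$, and gives both $w\leq w^+$ and $g(w+a)\geq g(w^++a^+)$. The first inequality orders the completion times. By the second, a job that runs in slot $t$ of the longer scenario either runs in slot $t$ of the shorter one or is already complete, which orders the start times. For the other two schedulers, \cite{GB} counts the server as part of its job, and we saw that the schedule of the reservations does not depend on the scenario.

\paragraph{Fractional execution times.}
Both theorems remain true if actual execution times are real numbers and the scheduler reacts at once to a completion. The proof of Theorem~\ref{thm:server} is unchanged. For Theorem~\ref{thm:mono}, cut each slot at the finitely many completions it contains. Across a piece of length $\delta$, both backlogs are updated by $x_i\mapsto\max\{0,x_i-\delta g_i(x)\}$, which is again monotone in $x$.

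\section{Periodicity}\label{sec:periodicity}
From now on $a$ and $w$ refer to the worst case. Define
\[
S_1\equals O_1,\qquad
S_i\equals\max\left\{O_i,\;O_i+\left\lceil\frac{S_{i-1}-O_i}{T_i}\right\rceil T_i\right\}\quad(2\leq i\leq n).
\]
That is, $S_i$ is the first release of $\tau_i$ at or after $S_{i-1}$. In particular $S_i\geq O_i$ and $S_1\leq\cdots\leq S_n$.

\begin{theorem}\label{thm:per}
Under the Gang rule or the Limited rule, suppose that the worst case meets all deadlines in $[0,S_n+P]$. Then $w_i(t+P)=w_i(t)$ for all $i$ and all $t\geq S_i$.
\end{theorem}
\begin{proof}
We use induction on $t$, for all $i$ with $S_i\leq t$ at once.

If $t=S_i$, then $t$ and $t+P$ are releases of $\tau_i$ in $[0,S_n+P]$. At each of them the earlier jobs of $\tau_i$ are due, since $D_i\leq T_i$, and so they are complete. Thus $w_i(t)=0=w_i(t+P)$.

If $t>S_i$, then $t-1\geq S_j\geq O_j$ for every $j\leq i$. By the induction hypothesis and the periodicity of releases, $w_j+a_j$ has the same value at $t-1$ and at $t-1+P$. Since $F_i$ depends only on these coordinates, \eqref{eq:rec} gives $w_i(t)=w_i(t+P)$.
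\end{proof}

The assignment of tasks to processors in slot $t$ is a function of $w(t)+a(t)$. It therefore also has period $P$ from $S_n$, which gives Theorem~24 of~\cite{GB}.

\section{Exact Schedulability Test}\label{sec:exact}
The equivalence of (a) and (b) below is the test of Goossens and Berten. Condition (c) is a step of the proof, and shows that the state comparison serves only to check the deadlines that fall exactly at $S_n+P$.

\begin{corollary}\label{cor:test}
Let $\mathcal{A}$ be one of the four schedulers of Definition~\ref{def:four}, and let $\tau$ be an asynchronous periodic rigid system, with integer parameters and constrained deadlines, on $m$ identical processors. The following are equivalent:
\begin{itemize}
\item[(a)] $\tau$ is $\mathcal{A}$-schedulable;
\item[(b)] in the worst case, all deadlines in $[0,S_n+P)$ are met and $\theta(S_n)=\theta(S_n+P)$;
\item[(c)] in the worst case, all deadlines in $[0,S_n+P]$ are met.
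\end{itemize}
\end{corollary}
\begin{proof}
In the worst case $\mathcal{A}$ applies one of the two rules. We read deadlines through~\eqref{eq:dead} and states through~\eqref{eq:state}, noting that membership in $E_i$ depends only on the residue modulo $P$.

(a)$\Rightarrow$(b). The worst case meets all deadlines, and Theorem~\ref{thm:per} gives $w(S_n)=w(S_n+P)$.

(b)$\Rightarrow$(c). If $S_n+P\in E_i$, then $S_n\in E_i$, so $w_i(S_n+P)=w_i(S_n)=0$.

(c)$\Rightarrow$(a). Each $w_i$ vanishes on $E_i\cap[0,S_n+P]$ and, by Theorem~\ref{thm:per}, has period $P$ from $S_n$. It thus vanishes on all of $E_i$, so the worst case meets all deadlines. By Theorem~\ref{thm:mono} or Theorem~\ref{thm:server}, so does every scenario.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
We proved the exact test of~\cite{GB}, for all four of its schedulers, from one recurrence. Periodicity holds because the recurrence is triangular and each backlog vanishes at the releases of its task. Predictability holds either because the recurrence is monotone or because servers hide early completions.

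The unrestricted Gang rule is triangular but not monotone. With $m=2$ and widths $(1,2,1)$ we have $F(0,1,1)=(0,0,1)$ and $F(1,1,1)=(0,1,0)$; this is the anomaly of~\cite[Lemma~10]{GB}. A natural next step is to determine which rules for moldable tasks, whose widths are chosen by the scheduler, admit a recurrence with both properties.

\end{document}
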